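# A short convergence proof for the feasible directions algorithm for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible directions algorithm of Herskovits and Mazorche solves a nonlinear complementarity problem by perturbed Newton steps with backtracking. We give a short proof of its global convergence theorem. If the function is continuously differentiable and the initial point lies in a compact feasible level set of the potential on which the Newton matrix is nonsingular, then the whole sequence converges to a solution. The proof uses a telescoping sum and the continuity of the line search tests. It needs no second order estimate, and so dispenses with the original Lipschitz condition on the Jacobian. With that condition restored, we also recover the asymptotic rates: order $\beta$ when the perturbation exponent $\beta$ lies in $(1,2)$, and order two when $\beta=2$ and unit steps are eventually accepted.

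**Keywords** Nonlinear complementarity problems · Feasible directions · Interior point methods · Global convergence

## 1 Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for $x\in\mathbb R^n$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^{T}F(x)=0. \tag{1}$$

Write $\Omega=\{x: x\ge0,\ F(x)\ge0\}$ for the feasible set and $\phi(x)=x^{T}F(x)$ for the potential. The solutions of (1) are the zeros of $\phi$ in $\Omega$. Contact, free boundary and equilibrium models often take this form, see Ferris and Pang (1997).

Among the interior point methods for such problems are those of Kojima et al. (1994) and Wang et al. (1996). Herskovits and Mazorche (2009), building on Herskovits (1986, 1998), introduced an algorithm, FDA-NCP, that decreases $\phi$ along strictly feasible iterates. Gutierrez et al. (2017) extended it to mixed problems, and Agustin Sangay et al. (2024) give an application to combustion.

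The main theorem of Herskovits and Mazorche states that FDA-NCP converges globally to a solution. Their proof, of which we know no earlier simplification, rests on four lemmas. Two of these use a Lipschitz constant of $\nabla F$ in second order estimates, to find step lengths that give feasibility and sufficient decrease uniformly over a level set. It then follows that accumulation points solve (1). Convergence of the whole sequence can be deduced from the lemmas, although this deduction is not written out.

Our proof reverses the order. We show first that the sequence converges, whatever the accepted step lengths may be. To identify the limit, it is then enough to examine the line search at that one point. Both uniform estimates disappear, and the Lipschitz condition goes with them. We keep only the compactness of the level set and the nonsingularity of the Newton matrix on it.

The ingredients have a history. Bounding each step by the decrease of a potential and then summing is the device behind the fixed point theorem of Caristi (1976), and Eisenstat and Walker (1994) use it for inexact Newton methods. Excluding a limit by a locally uniform decrease goes back to Zangwill (1969) and Polak (1971). Kojima et al. (1994) apply Polak's theory to monotone complementarity problems. For backtracking without a Lipschitz condition in unconstrained minimization, see also Truong and Nguyen (2018). The elementary properties of the search direction in (7) and in Lemma 1 were observed by Herskovits and Mazorche, and are proved again here. Our contribution is to combine these ideas so that nothing more is needed.

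Sections 2 to 4 fix the notation, explain the argument and state the algorithm. Section 5 contains the whole proof of global convergence. Section 6 treats the rates, Section 7 gives an example, and Section 8 concludes.

## 2 Preliminary concepts

Norms are Euclidean, vector inequalities are componentwise, and $E=(1,\dots,1)^T$. Let $H(x)$ be the vector with components $x_iF_i(x)$. Its Jacobian is the Newton matrix

$$M(x)=\operatorname{diag}(F(x))+\operatorname{diag}(x)\nabla F(x),$$

where $\nabla F_i(x)$ is the $i$-th row of $\nabla F(x)$. Thus $\phi=E^TH$ and $\nabla\phi^T=E^TM$.

We recall two facts from calculus. The first is immediate from the definition of the derivative. The second follows by integration along a segment and is used only in Section 6.

**Proposition 1** *Let $g:\mathbb R\to\mathbb R$ be differentiable at $0$. If $g(0)>0$, or if $g(0)=0$ and $g'(0)>0$, then $g(t)>0$ for all small $t>0$.*

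**Proposition 2** *Let $G$ be continuously differentiable near a convex set $K$, with $\nabla G$ Lipschitz on $K$ with constant $L$. Then, for $y,z\in K$,*

$$\|G(z)-G(y)-\nabla G(y)(z-y)\|\le \tfrac L2\|z-y\|^2 .$$

## 3 Basic ideas of the proof

The search direction $d(x)$ is the Newton direction for $H=0$, deflected toward the interior of $\Omega$:

$$M(x)\,d(x)=\rho(x)E-H(x),\qquad \rho(x)=\frac{\rho_0\,\phi(x)^\beta}{n}. \tag{2}$$

The length of $d$ is at most a multiple of $\phi$, while the rate of descent along $d$ is at least a multiple of $\phi$. The distance travelled is therefore controlled by the total decrease of the potential, and the iterates have a limit.

If that limit were not a solution, the line search would succeed there. Its tests are strict inequalities, so the same step length would succeed at all nearby iterates. The potential would then fall by a fixed amount infinitely often, which is impossible.

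## 4 The algorithm FDA-NCP

The parameters are $c>0$, $\ \alpha,\eta,\nu\in(0,1)$, $\ \beta\in(1,2]$ and $0<\rho_0<\alpha\min\{1,c^{1-\beta}\}$. Put

$$\Omega_c=\{x\in\Omega:\phi(x)\le c\}.$$

We call $t>0$ **acceptable at** $x$ if

$$x+t\,d(x)>0, \tag{3}$$

$$F(x+t\,d(x))>0, \tag{4}$$

$$\phi(x+t\,d(x))<\phi(x)+t\eta\,\nabla\phi(x)^Td(x). \tag{5}$$

The initial point is any $x^0\in\Omega_c$, and may lie on the boundary. If $\phi(x^0)=0$, the problem is already solved. Otherwise, for $k=0,1,\dots$, perform the following steps.

**Step 1** *Direction.* Obtain $d^k=d(x^k)$ from (2).

**Step 2** *Step length.* Let $t_k$ be the largest of $1,\nu,\nu^2,\dots$ that is acceptable at $x^k$.

**Step 3** *New point.* Put $x^{k+1}=x^k+t_kd^k$.

We abbreviate $\phi(x^k)$ to $\phi_k$.

## 5 Study of global convergence

**Assumption 1** The set $\Omega_c$ is compact.

**Assumption 2** The matrix $M(x)$ is nonsingular for every $x\in\Omega_c$.

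Both are among the hypotheses of Herskovits and Mazorche (2009). They imply that $d$ is continuous on $\Omega_c$ and that $\|M^{-1}\|\le\kappa$ there, for some $\kappa$.

On $\Omega_c$ we have $\|H\|\le\phi$, because $H\ge0$, and $n\rho\le\alpha\phi$, by the choice of $\rho_0$. Hence

$$\|\rho E-H\|\le2\phi. \tag{6}$$

Multiplying (2) by $M^{-1}$ and by $E^T$, respectively, gives

$$\|d\|\le2\kappa\phi,\qquad \nabla\phi^Td=n\rho-\phi\le-(1-\alpha)\phi. \tag{7}$$

**Lemma 1** *Under Assumptions 1 and 2, if $x\in\Omega_c$ and $\phi(x)>0$, then every small $t>0$ is acceptable at $x$.*

*Proof* Row $i$ of (2) reads

$$F_i(x)\,d_i+x_i\,\nabla F_i(x)d=\rho-x_iF_i(x),$$

where $\rho>0$ and $x_i,F_i(x)\ge0$. So $x_i=0$ forces $d_i>0$, and $F_i(x)=0$ forces $\nabla F_i(x)d>0$. Proposition 1 now gives (3) and (4) for small $t$. It also gives (5), since the right side minus the left side vanishes at $t=0$ and has derivative $-(1-\eta)\nabla\phi(x)^Td>0$ there. □

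**Theorem 1** *Let $F$ be continuously differentiable, let Assumptions 1 and 2 hold, and let $x^0\in\Omega_c$ not be a solution. Then FDA-NCP is well defined and the whole sequence $\{x^k\}$ converges to a solution $x^*$ of (1). Moreover,*

$$\|x^k-x^*\|\le C\phi_k,\qquad C=\frac{2\kappa}{\eta(1-\alpha)}. \tag{8}$$

*Proof* By (3)–(5) and (7), an acceptable step leads from a point of $\Omega_c$ with $\phi>0$ to another such point. Lemma 1 therefore shows that all the iterates exist. By (7) and (5),

$$\|x^{k+1}-x^k\|\le2\kappa\,t_k\phi_k\le C(\phi_k-\phi_{k+1}).$$

The right side telescopes and $\phi_k\ge0$. Hence $\{x^k\}$ converges to a point $x^*\in\Omega_c$ that satisfies (8), and $t_k\phi_k\to0$.

Suppose that $\phi(x^*)>0$. By Lemma 1, some $\nu^j$ is acceptable at $x^*$. For this fixed step length, (3)–(5) are strict inequalities between continuous functions of $x\in\Omega_c$. So $\nu^j$ is acceptable at $x^k$ for all large $k$, and Step 2 gives $t_k\ge\nu^j$. This contradicts $t_k\phi_k\to0$. Thus $\phi(x^*)=0$. □

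## 6 Study of asymptotic convergence

For the rates we restore the Lipschitz condition of Herskovits and Mazorche (2009).

**Assumption 3** The Jacobian $\nabla F$ is Lipschitz on $\Omega_c$.

Let $x^k\to x^*$ be as in Theorem 1. No row of $M(x^*)$ vanishes, so for each $i$ either $x_i^*>0$ or $F_i(x^*)>0$. By the inverse function theorem, $H$ maps some bounded open neighborhood $U$ of $x^*$ diffeomorphically onto an open ball $B$ centered at $0$. Take $U$ so small that $\phi<c$ on $U$ and that one factor of each product $x_iF_i(x)$ is positive throughout $U$. Then, for $x\in U$,

$$H(x)\ge0\ \Rightarrow\ x\in\Omega_c,\qquad\quad H(x)>0\ \Rightarrow\ x>0,\ F(x)>0. \tag{9}$$

If $\nabla F$ were Lipschitz on a full neighborhood of $x^*$, the next lemma would be Proposition 2 applied to $H$. However, Assumption 3 covers only $\Omega_c$, which the segment $[x^k,x^k+d^k]$ may leave. We therefore expand the inverse of $H$.

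**Lemma 2** *Under Assumptions 1–3,*

$$H(x^k+d^k)=\rho(x^k)E+O(\phi_k^2).$$

*Proof* Let $G:B\to U$ be the inverse of $H$. By (9), it maps the convex set $K=\{y\in B:y\ge0\}$ into $\Omega_c$. Hence $\nabla G=M(G)^{-1}$ has norm at most $\kappa$ on $K$, and $G$ is Lipschitz on $K$.

The matrix $M$ is Lipschitz on $\Omega_c$, since its entries are sums of products of bounded Lipschitz functions. So is $M^{-1}$, because

$$\|M(x)^{-1}-M(x')^{-1}\|\le\kappa^2\|M(x)-M(x')\|.$$

Thus $\nabla G$ is Lipschitz on $K$.

For large $k$ we have $x^k\in U$, and both $y=H(x^k)$ and $z=\rho(x^k)E$ lie in $K$. Proposition 2, together with (2) and (6), gives

$$G(z)=x^k+d^k+O(\phi_k^2).$$

Now apply $H$, which is Lipschitz on bounded sets. □

**Theorem 2** *Let Assumptions 1–3 hold, and let $x^k\to x^*$ be as in Theorem 1.*

*(i) If $\beta\in(1,2)$, then $t_k=1$ for all large $k$ and $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^\beta)$. In particular, the convergence is superlinear.*

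*(ii) If $\beta=2$ and $t_k=1$ for all large $k$, then the convergence is quadratic.*

*Proof* Adding the components in Lemma 2 gives $\phi(x^k+d^k)=O(\phi_k^\beta)$.

Let $\beta\in(1,2)$. Then $\phi_k^2=o(\rho(x^k))$, so Lemma 2 shows that $H(x^k+d^k)>0$ for large $k$. Since $x^k+d^k\to x^*$, (9) gives (3) and (4) with $t=1$. For $t=1$, the left side of (5) is $o(\phi_k)$, while the right side is at least $(1-\eta)\phi_k$ by (7). Hence $t_k=1$ for large $k$.

In both cases, (8) now yields

$$\|x^{k+1}-x^*\|\le C\phi_{k+1}=O(\phi_k^\beta)=O(\|x^k-x^*\|^\beta).$$

The last step holds because $\phi$ is Lipschitz on bounded sets and $\phi(x^*)=0$. □

## 7 An example

Herskovits and Mazorche warn that unit steps may be rejected. The following example shows that the proviso in Theorem 2(ii) cannot be removed.

Take $n=1$, $F(x)=1-x$, $c<1/4$ and $\beta=2$. Then $\Omega=[0,1]$ and $M^2=1-4\phi$, so Assumptions 1–3 hold. Since $\rho_0<1$, at every iterate

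$$d^2=\frac{\phi^2(1-\rho_0\phi)^2}{1-4\phi}>\phi^2>\rho,\qquad H(x+d)=\rho-d^2<0 .$$

The unit step is therefore always infeasible, and $t_k\le\nu$. At either solution, $x^*=0$ or $x^*=1$, the ratio $|d^k|/|x^k-x^*|$ tends to $1$. Consequently

$$\liminf_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}\ge1-\nu,$$

and the convergence is not superlinear.

## 8 Conclusions

For continuously differentiable $F$, on a compact level set where the Newton matrix is nonsingular, the global convergence of FDA-NCP follows from a sign check and a telescoping sum. The same sum gives the error bound (8). Under the Lipschitz condition, this bound turns a single Taylor estimate into both asymptotic results.

The original argument also provides an explicit uniform bound on the number of backtracking trials. Ours does not provide such a bound, and shows that the convergence theorem does not depend on one.
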